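# Sharp stability exponents for inverse linear programming problems with a given 0–1 solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liu gave simple formulas for the least change of the costs that makes a given 0–1 solution of a linear program optimal. We determine how stable such a formula can be made. Let the feasible set lie in $[0,1]^n$, and consider all rules which, for every cost vector, make the given 0–1 solution optimal and change nothing if it is optimal already. The change need not be minimal. In the worst case over feasible sets, the best Lipschitz constant of a rule is $n^{1/3+o(1)}$ under the $l_1$ norm. For each fixed $1\le p<\infty$ it is $n^{\theta+o(1)}$ under the $l_p$ norm, where $\theta=|p-2|/(p(2+|p-2|))$. Thus a bound independent of $n$ exists only under $l_2$ and $l_\infty$. We also find the exponent of the trade-off between stability and the size of the change, and prove separate lower bounds for two network problems.

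*MSC:* 90C05; 90C27; 90C31; 46B20

*Keywords:* Inverse problem; Linear programming; Lipschitz retraction; Lower bound; Shortest path; Assignment problem

## 1. Introduction

An inverse optimization problem starts from a feasible solution $x^0$ and a cost vector $c$, and asks for a small change of $c$ after which $x^0$ is optimal. Zhang and Liu [13] showed that the answer is particularly simple if $x^0$ is a 0–1 vector and the variables lie between 0 and 1. A least change under the $l_1$ norm can then be read off from one dual optimal solution. Under the $l_\infty$ norm it is enough to shift the costs by a common amount. Related results were obtained by Ahuja and Orlin [1].

In applications $c$ is often an estimate, such as a list of measured travelling times, and the adjustment is a plan of action. A small correction of the estimate should then lead to a small correction of the plan. We call the Lipschitz constant of the adjustment, as a function of $c$, its *sensitivity*. The uniform shift has sensitivity at most 1 under $l_\infty$. The $l_1$ formula, however, can have sensitivity proportional to the number $n$ of variables, even for shortest paths. It is natural to ask how much can be gained by using another formula, possibly one that changes the costs by more than the minimum.

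Some answers follow from earlier work. Optimal solution sets of linear programs are Lipschitz in the right-hand side, with a constant depending on the matrix [9]. A bound independent of the matrix comes from the least-squares adjustment, whose sensitivity under $l_p$ is at most $n^{|1/2-1/p|}$. If $x^0$ may be fractional, this order is the best possible. Indeed, the costs that make $x^0$ optimal can then form any subspace. A Lipschitz retraction onto a subspace yields a linear projection, by Lindenstrauss [7], and Sobczyk [11] found subspaces on which all projections have norm at least of this order. This argument does not apply in the 0–1 case, where the set of such costs contains an orthant.

Stable algorithms for forward combinatorial problems have been designed by regularization [6,8]. Polynomial lower bounds for approximation algorithms, with discrete outputs and changes of the constraints, have been obtained from probabilistically checkable proofs and from codes [4,5,12]. In our question the constraints are fixed and the output is continuous. For general 0–1 inverse problems under $l_1$, we know of no earlier upper bound of order below $\sqrt n$, and of no unbounded lower bound valid for all approximate solutions.

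It turns out that the 0–1 hypothesis improves the exponent from $1/2$ to $1/3$, and no further. More generally, fix $1\le p<\infty$ and put

$$
s=\left|\frac12-\frac1p\right|,\qquad \theta=\frac{s}{1+ps}=\frac{|p-2|}{p(2+|p-2|)}. \tag{1.1}
$$

Consider rules that change nothing when $x^0$ is already optimal. The best sensitivity that they can guarantee over all feasible sets in $[0,1]^n$ is $n^{\theta+o(1)}$. If the change must also be within a factor $n^\gamma$ of the minimum, where $0<\gamma\le\theta$ is fixed, it is $n^{s(1-p\gamma)+o(1)}$. The lower bounds hold for linear programs of the types treated in [13], with coefficients in $\{0,\pm1\}$, and put no restriction on computation.

Section 2 gives the definitions. In Section 3 we construct a stable rule, and Theorem 3.1 is the upper bound. Section 4 describes a linear program and a random cost vector, from which the lower bound, Theorem 5.1, is derived in Section 5. Section 6 treats the inverse shortest path and assignment problems.

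Throughout, $\|\cdot\|$ is the $l_p$ norm under discussion, $\mathbf 1$ is the vector of ones, and $\chi_B$ is the incidence vector of a set $B$.

## 2. Inverse LP problem and adjustment rules

Consider the problem

$$
\text{Min}\quad c^{\mathrm T}x\qquad \text{s.t.}\quad x\in X,
$$

where $X\subseteq[0,1]^n$ is compact, and let $x^0\in X$ be a 0–1 vector. This covers every 0–1 program, as well as the linear programs with constraints $Ax=b$, $0\le x\le\mathbf 1$ of [13, Theorem 4.1].

Replacing $x_j$ by $1-x_j$ and $c_j$ by $-c_j$ wherever $x^0_j=1$, we may assume that $x^0=0$. The costs for which $x^0$ is optimal then form the closed convex cone

$$
K=\{c\in R^n\mid c^{\mathrm T}x\ge0\text{ for all }x\in X\},
$$

which has the property

$$
c\in K,\quad c'\ge c\quad\Longrightarrow\quad c'\in K. \tag{2.1}
$$

The optimal value of the inverse problem is

$$
\delta(c)=\min\{\|d\|\mid c+d\in K\}.
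$$

Being a distance, $\delta$ is 1-Lipschitz.

A *rule* is a map $r:R^n\to R^n$ such that $c+r(c)\in K$ for all $c$, and $r(c)=0$ for $c\in K$. It may depend on $X$ in any way. Its *ratio* $\alpha$ and its *sensitivity* $L$ are the least numbers for which

$$
\|r(c)\|\le\alpha\,\delta(c),\qquad \|r(c)-r(c')\|\le L\|c-c'\|
$$

hold for all $c,c'$. The rule is *exact* if $\alpha\le 1$. Taking for $c'$ a point of $K$ nearest to $c$, we see that

$$
\alpha\le L. \tag{2.2}
$$

Two norms present no difficulty. For $p=\infty$, property (2.1) shows that $r(c)=\delta(c)\mathbf 1$ is an exact rule with $L\le1$. This is the shift used for spanning trees in [13, Section 6]. For $p=2$, the nearest point of $K$ gives an exact rule with $L\le1$, by a standard property of Euclidean projections. From now on $1\le p<\infty$.

## 3. A stable rule under $l_p$ norm

We combine a uniform shift with a regularized inverse problem. Every cost is raised by at least a common amount, so that only the few larger increments can fluctuate. The comparison of two regularized solutions through their optimality conditions is a standard device, used for example in [6].

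In this section $C$ denotes constants depending only on $p$.

**Lemma 3.1.** *Let $1\le k\le n$ and $\kappa=8k\ln 2n$. On the set $\{c\mid\delta(c)^p\le k\}$ there is a map $q$ such that*

$$
c+q(c)\in K,\qquad \|q(c)\|^p\le n+\kappa,\qquad \|q(c)-q(c')\|\le C\kappa^s\|c-c'\|.
$$

**Proof.** Let $\Phi$ be the even function with $\Phi(0)=\Phi'(0)=0$ and

$$
\Phi''(y)=\begin{cases}(1+|y|)^{p-2},&p<2,\\ (p-1)|y|^{p-2},&p\ge2.\end{cases}
$$

Let $d=d(c)$ be the unique solution of

$$
\text{Min}\quad\sum_j\Phi(d_j)\qquad\text{s.t.}\quad c+d\in K. \tag{3.1}
$$

By (2.1), $d\ge0$. Put $q_j(c)=\max\{d_j,1\}$, so that $c+q(c)\in K$.

We first show that

$$
\sum_{j:\,d_j>1}d_j^p\le\kappa. \tag{3.2}
$$

For $p\ge2$ we have $\Phi(y)=|y|^p/p$, and hence $\|d\|^p=\delta(c)^p\le k$. For $p<2$ we have $\Phi(y)\le y^p$ on $[0,1]$, and

$$
\Phi(y)\le y\Phi'(y)\le y(1+y)^{p-1}\ln(1+y)\le 2y^p\ln 2n
$$

on $[1,n]$. Substituting a least $l_p$ adjustment in (3.1) therefore bounds its optimal value by $2k\ln2n$. Also, $\Phi(y)\ge \frac12y^2(1+y)^{p-2}\ge y^p/4$ for $y\ge1$. This proves (3.2), and with it the bound on $\|q(c)\|$.

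Now let $d'=d(c')$, $\Delta=d-d'$ and $z=c-c'$. Adding the optimality conditions of (3.1) for $c$ and $c'$ gives

$$
\sum_j\bigl(\Phi'(d_j)-\Phi'(d'_j)\bigr)(\Delta_j+z_j)\le0.
$$

The first factor equals $w_j\Delta_j$, where $w_j=\int_0^1\Phi''(d'_j+t\Delta_j)\,dt\ge 0$. By the Cauchy–Schwarz inequality,

$$
\sum_jw_j\Delta_j^2\le\sum_jw_jz_j^2. \tag{3.3}
$$

Put $M_j=\max\{d_j,d'_j\}$ and $I=\{j\mid M_j>1\}$. Then $\|q(c)-q(c')\|\le\|\Delta_I\|$.

If $p\ge2$, then $M_j^{p-2}\le w_j\le(p-1)M_j^{p-2}$ and $\sum_jM_j^p\le2k$. Eq. (3.3) and Hölder's inequality give

$$
\|\Delta_I\|^2\le\sum_{j\in I}\Delta_j^2\le(p-1)(2k)^{2s}\|z\|^2.
$$

If $p<2$, then $w_j\le1$ for all $j$, and $w_j\ge M_j^{p-2}/2$ for $j\in I$. Thus $\sum_{j\in I}M_j^{p-2}\Delta_j^2\le2\|z\|_2^2\le 2\|z\|^2$. By Hölder's inequality and (3.2),

$$
\|\Delta_I\|\le\Bigl(\sum_{j\in I}M_j^{p-2}\Delta_j^2\Bigr)^{1/2}\Bigl(\sum_{j\in I}M_j^p\Bigr)^{s}\le\sqrt2\,(2\kappa)^s\|z\|.\qquad\square
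$$

To obtain a rule, we let the common amount shrink as $c$ approaches $K$.

**Theorem 3.1.** *Let $X\subseteq[0,1]^n$ be compact, let $x^0\in X$ be a 0–1 vector, and let $1\le k\le n$. Put $a=(n/k+\ln2n)^{1/p}$. Then there is a rule with*

$$
\alpha\le Ca,\qquad L\le C\bigl(a+(k\ln2n)^s\bigr).
$$

*In particular, there is a rule with $L=O((n\ln 2n)^\theta)$.*

**Proof.** For $t>0$ and $\delta(c)\le t$, define $q^t(c)=tk^{-1/p}q(k^{1/p}c/t)$. As $K$ is a cone, $c+q^t(c)\in K$. Moreover $\|q^t(c)\|\le8at$, and $q^t$ has the same Lipschitz constant as $q$. Put $r=0$ on $K$, and elsewhere

$$
r(c)=\int_{\delta(c)}^{e\delta(c)}q^t(c)\,\frac{dt}{t}.
$$

The measure has total mass 1, so $c+r(c)\in K$ by convexity. Also, $\|r(c)\|\le8(e-1)a\,\delta(c)$.

Compare the integrals for $c$ and $c'$. The common part of the two intervals contributes at most $C\kappa^s\|c-c'\|$ to the norm of the difference. Their symmetric difference has length at most $(1+e)\|c-c'\|$, and on it the integrand, including the factor $1/t$, has norm at most $8a$. This gives the bound on $L$.

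For $p\ne2$ and large $n$, take $k=n(n\ln2n)^{-p\theta}$. Since $s(1-p\theta)=\theta$, both terms are $O((n\ln2n)^\theta)$. The case $p=2$ was settled in Section 2. $\square$

## 4. A linear program and a random cost vector

The idea of the lower bound is as follows. The variables are the leaves of $k$ trees, and one leaf is chosen in each tree. We deform the costs of a tree gradually, so that its chosen leaf is indistinguishable from the others at the start and has a negative reduced cost at the end. A rule with a small ratio spends little on the chosen leaves at the start, but it must spend much on them at the end.

Up to a controlled change of measure, each step of the deformation can be exchanged for a very small change of the costs in the other trees. So the rule must react strongly to small changes.

Fix $0<\gamma<1/p$ and $\varepsilon>0$. Choose an integer $T$ with $3/T<\min\{\varepsilon,1-p\gamma\}$, and put $\omega=2T+2$. These numbers stay fixed as $n\to\infty$. Let

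$$
\lambda=\ln n,\qquad D=\bigl\lceil(\lambda n^\gamma)^{p/T}\bigr\rceil,\qquad k=\lfloor n/D^T\rfloor,
$$

and let $m$ be the power of 2 with $k/(2\lambda^2)<m\le k/\lambda^2$. For large $n$,

$$
D=n^{p\gamma/T+o(1)},\qquad k=n^{1-p\gamma+o(1)},\qquad 2\le D\le m. \tag{4.1}
$$

Take $k$ complete $D$-ary trees of depth $T$, with roots at depth 0, and one variable for each leaf. Write $j(t)$ for the ancestor of leaf $j$ at depth $t$, and $B(v)$ for the set of leaves at or below node $v$. The remaining $n-kD^T$ variables are fixed at zero by equations. Their costs affect neither the optimality of $x^0$ nor $\delta$, so we keep these costs at zero and omit the corresponding coordinates.

Independently for $i=1,\dots,k$, choose a uniform leaf $\ell_i$ of tree $i$ and an independent uniform *time* $\tau_i\in[-1,2T+1]$. This interval has length $\omega$. Call $\ell_i$ *finished* if $\tau_i\ge2T$.

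We shall need a feasible 0–1 solution consisting of finished leaves. It is supplied by a pigeonhole argument of the kind used for partial colourings [2].

**Lemma 4.1.** *Suppose that the subset sums of the vectors $b_1,\dots,b_N$ take at most $Q$ values, and let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. With probability at least $1-Qe^{-N/8}$ there is a set $Z$ with $|Z|>N/4$ and $\sum_{i\in Z}\epsilon_ib_i=0$.*

**Proof.** Divide the points $y\in\{0,1\}^N$ into classes according to the value of $\sum_i y_ib_i$. Call $y$ bad if its whole class is within Hamming distance $N/4$ of $y$. By Hoeffding's inequality, a class containing a bad point has at most $2^Ne^{-N/8}$ members. So the point with $y_i=(1-\epsilon_i)/2$ is bad with probability at most $Qe^{-N/8}$. If it is not bad, some $y'$ in its class differs from it on a set $Z$ with $|Z|>N/4$. On $Z$ we have $y'_i-y_i=\epsilon_i$. $\square$

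Given vectors $a_v\in m^{-1/2}\{\pm1\}^m$ for the non-root nodes, let $A$ be the $\pm1$ matrix with $mT$ rows whose $j$-th column is obtained by stacking $\sqrt m\,a_{j(1)},\dots,\sqrt m\,a_{j(T)}$.

**Lemma 4.2.** *For large $n$, the vectors $a_v$ can be chosen so that*

(a) *the vectors of the children of any node are orthonormal;*

(b) *$|a_v^{\mathrm T}a_{v'}|\le\lambda/\sqrt m$ whenever $v$ and $v'$ lie in different trees;*

(c) *with probability at least $1/2$ over the $\ell_i$ and $\tau_i$, there is a set $Z$ of finished leaves with $|Z|\ge k/(8\omega)$ and $A\chi_Z=0$.*

**Proof.** For each non-leaf node take $D$ rows of a Hadamard matrix of order $m$. Multiply the columns by uniform random signs, independent over all columns and nodes. Divide by $\sqrt m$ and assign the rows to the children. Then (a) holds. There are at most $2n$ nodes, so by Hoeffding's inequality (b) fails with probability at most $8n^2e^{-\lambda^2/2}=o(1)$.

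With probability $1-o(1)$ there are at least $k/(2\omega)$ finished leaves. Fix such a choice of leaves and times. The columns of the finished leaves are independent and symmetric, so multiplying them by independent signs does not change their joint distribution. They have at most $(2k+1)^{mT}=e^{o(k)}$ subset sums. By Lemma 4.1, the event in (c) has probability $1-o(1)$ over all choices together. Hence all but a fraction $o(1)$ of the choices of vectors satisfy (c). $\square$

Fix such vectors. Let $x^0=0$, and let $X$ be either of the sets

$$
\{x\in[0,1]^n\mid Ax=0\},\qquad \{x\in\{0,1\}^n\mid Ax=0\}. \tag{4.2}
$$

We now define the costs. Write $[y]=\min\{1,\max\{0,y\}\}$. For a node $v=\ell_i(t)$ with $1\le t\le T$, put

$$
\varphi_v=\frac\pi2\bigl(1-[\tau_i-2t+2]\bigr),\qquad \rho_v=[\tau_i-2t+1].
$$

Thus $\varphi_v$ falls from $\pi/2$ to 0 as $\tau_i$ crosses $[2t-2,2t-1]$, and then $\rho_v$ rises from 0 to 1 as $\tau_i$ crosses $[2t-1,2t]$. For the roots put $\varphi_v=0$. For all other nodes put $\varphi_v=\pi/2$ and $\rho_v=0$.

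Take standard Gaussian vectors $u_1,\dots,u_T\in R^m$ and a standard Gaussian number $\xi_v$ for each non-root node, independent of each other and of the leaves and times. Let $h_t=(2\lambda^2)^{T-t}$. For a node $v$ at depth $t$ with parent $w$, and for a leaf $j$, define

$$
g_v=\lambda h_t\bigl(\cos\varphi_w\;a_v^{\mathrm T}u_t+\sin\varphi_w\;\xi_v\bigr)-h_t\rho_v,
\qquad
c_j=\sum_{t=1}^{T-1}h_t+\sum_{t=1}^Tg_{j(t)}. \tag{4.3}
$$

The reduced costs are

$$
\sigma_j=c_j-\sum_{t=1}^T\lambda h_t\,a_{j(t)}^{\mathrm T}u_t.
$$

Since $c-\sigma$ is in the row space of $A$, we have $c^{\mathrm T}x=\sigma^{\mathrm T}x$ on $X$.

Let $\mathcal G$ be the event that all the numbers $|a_v^{\mathrm T}u_t|$ and $|\xi_v|$ are at most $\lambda$. It is independent of the leaves and times, and fails with probability $O(ne^{-\lambda^2/2})$.

**Lemma 4.3.** *Every finished leaf $j$ has $\sigma_j=-1$. On $\mathcal G$ we have $\delta(c)\le k^{1/p}$.*

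**Proof.** By (4.3),

$$
\sigma_j=\sum_{t<T}h_t-\sum_{t\le T}h_t\rho_{j(t)}+\sum_{t\le T}\nu_t,
$$

where

$$
\nu_t=\lambda h_t\bigl((\cos\varphi_{j(t-1)}-1)\,a_{j(t)}^{\mathrm T}u_t+\sin\varphi_{j(t-1)}\,\xi_{j(t)}\bigr).
$$

Let $t^*$ be the largest $t$ with $\rho_{j(t)}>0$, or 0 if there is none. Then $\varphi_{j(t)}=0$ for $t\le t^*$, and so $\nu_t=0$ for $t\le t^*+1$.

If $t^*=T$, then $j$ is a chosen leaf and $\sigma_j=-\rho_j\ge-1$, with equality if it is finished. If $t^*<T$, then on $\mathcal G$ we have $|\nu_t|\le2\lambda^2h_t=h_{t-1}$ for $t\ge 2$, whence

$$
\sigma_j\ge\sum_{t=1}^{T-1}h_t-\sum_{t=1}^{t^*}h_t-\sum_{t=t^*+2}^Th_{t-1}=0.
$$

So on $\mathcal G$, adding 1 to the costs of the $k$ chosen leaves makes $x^0$ optimal. $\square$

## 5. The lower bound under $l_p$ norm

**Theorem 5.1.** *Let $1\le p<\infty$, $0<\gamma<1/p$ and $\varepsilon>0$. For every sufficiently large $n$ there is a matrix $A$ with $n$ columns and entries in $\{0,\pm1\}$ such that, for $x^0=0$ and either feasible set in (4.2), every rule with ratio at most $n^\gamma$ has sensitivity*

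$$
L\ge n^{s(1-p\gamma)-\varepsilon}.
$$

**Proof.** We use the construction of Section 4, and may assume that $L\le n$.

First replace the rule by its positive part $r^+$, which is allowed by (2.1). Then replace $r^+(c)$ by the mean of $r^+(c-\zeta)$, where $\zeta$ has a smooth density and all its components lie in $[0,1/n]$. By (2.1) and the convexity of $K$, the resulting smooth map, again denoted by $r$, satisfies

$$
r(c)\ge0,\qquad c+r(c)\in K,\qquad\|r(c)\|\le n^\gamma(\delta(c)+1). \tag{5.1}
$$

Its Jacobian $J=J(c)$ satisfies $\|Jz\|\le L\|z\|$ for all $z$.

Every random quantity integrated below is at most $n^{O(1)}(1+\Gamma)^2$ in absolute value, uniformly in the leaves and times, where $\Gamma$ is the Euclidean norm of the vector of all Gaussian variables. By the Cauchy–Schwarz inequality, its integral over the complement of $\mathcal G$ is smaller than every fixed power of $1/n$. We include these contributions in terms $o(1)$.

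Define

$$
F_i(\tau)=\mathrm E\bigl[r_{\ell_i}(c)\mid\tau_i=\tau\bigr],\qquad F(\tau)=\sum_{i=1}^kF_i(\tau).
$$

These functions are continuous and piecewise continuously differentiable. They are constant on $[-1,0]$ and on $[2T,2T+1]$.

*Step* 1. *The end value.* For a set $Z$ as in Lemma 4.2(c) we have $\chi_Z\in X$. By Lemma 4.3,

$$
0\le(c+r(c))^{\mathrm T}\chi_Z=-|Z|+\sum_{j\in Z}r_j(c).
$$

Since $r\ge0$, the expected sum of $r_j(c)$ over the finished leaves is at least $k/(16\omega)$. This expectation equals $F(2T)/\omega$. Hence

$$
F(2T)\ge k/16. \tag{5.2}
$$

*Step* 2. *The initial value.* When $\tau_i\le0$, the vector $c$ does not depend on $\ell_i$. So $r_{\ell_i}(c)$ may be replaced in the expectation by the mean of $r_j(c)$ over the $D^T$ leaves of tree $i$. Therefore

$$
F(0)/\omega\le D^{-T}\,\mathrm E\|r(c)\|_1\le k^{1-1/p}D^{-T/p}\,\mathrm E\|r(c)\|.
$$

By (5.1) and Lemma 4.3, $\mathrm E\|r(c)\|\le3n^\gamma k^{1/p}$. As $D^{T/p}\ge\lambda n^\gamma$, we obtain

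$$
F(0)\le3\omega k/\lambda=o(k). \tag{5.3}
$$

*Step* 3. *The derivative of $F_i$.* Fix $t\in\{1,\dots,T\}$ and suppose that $\tau_i=\tau\in(2t-2,2t)$. Then $c$ depends on $\ell_i$ only through the node $v=\ell_i(t)$. Put $N=D^{T-t}$ and $f_i=\chi_{B(v)}/N$. With expectations conditional on $\tau_i=\tau\ne 2t-1$, and with $\dot c=\partial c/\partial\tau_i$, we have

$$
F_i(\tau)=\mathrm E\bigl[f_i^{\mathrm T}r(c)\bigr],\qquad F_i'(\tau)=\mathrm E\bigl[f_i^{\mathrm T}J\dot c\bigr].
$$

Let $\mathcal B$ consist of the sets $B(w)$, where $w$ has depth $\min\{t+1,T\}$ and lies below one of $\ell_1(t-1),\dots,\ell_k(t-1)$. These are at most $kD^2$ disjoint sets, each of size at most $N$, and the family does not depend on $i$. Put $\eta=2D\lambda^3h_1/\sqrt m$. We claim that

$$
F_i'(\tau)=\mathrm E\bigl[S_i\,f_i^{\mathrm T}r(c)\bigr]-\mathrm E\bigl[f_i^{\mathrm T}Jz_i\bigr], \tag{5.4}
$$

where the random number $S_i$ and the random vector $z_i$ satisfy, on $\mathcal G$,

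$$
|S_i|\le1,\qquad z_i=\sum_{B\in\mathcal B}z_{iB}\chi_B,\qquad|z_{iB}|\le\eta. \tag{5.5}
$$

To prove the claim, condition on all leaves and times, and regard $\Psi=f_i^{\mathrm T}r(c)$ as a function of the Gaussian variables. We shall give a vector field $V$ in these variables such that $\partial_Vc=\dot c+z_i$ and $\mathrm E[\partial_V\Psi]=\mathrm E[S_i\Psi]$. This implies (5.4).

Suppose first that $\tau<2t-1$, so that only $\varphi_v$ is changing, at rate $-\pi/2$. If $t=T$, then $\dot c=0$ and we take $V$, $S_i$ and $z_i$ to be zero. Otherwise we use a rotation of the Gaussian variables, as in the method of Maurey and Pisier [10]. Let $V$ have the components

$$
-\frac\pi2\sum_{w}\xi_wa_w\quad\text{for }u_{t+1},\qquad\frac\pi2\,a_w^{\mathrm T}u_{t+1}\quad\text{for }\xi_w,
$$

where $w$ runs over the children of $v$, and let its other components vanish. This field is linear and skew-symmetric. Its flow preserves the Gaussian measure, so $\mathrm E[\partial_V\Psi]=0$ and we take $S_i=0$.

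For a child $w$ of $v$, Lemma 4.2(a) gives

$$
\partial_Vg_w=\frac\pi2\lambda h_{t+1}\bigl(\sin\varphi_v\;a_w^{\mathrm T}u_{t+1}-\cos\varphi_v\;\xi_w\bigr)=\frac{\partial g_w}{\partial\tau_i}.
$$

Any other node affected by $V$ has depth $t+1$ and a parent with $\cos\varphi\ne0$. It is therefore a child $w'$ of $\ell_{i'}(t)$ for some $i'\ne i$. On $\mathcal G$, Lemma 4.2(b) gives

$$
|\partial_Vg_{w'}|\le\lambda h_{t+1}\cdot\frac\pi2\,D\lambda\cdot\frac{\lambda}{\sqrt m}\le\eta.
$$

So $z_i=\partial_Vc-\dot c$ satisfies (5.5).

Suppose next that $\tau>2t-1$. Now only $\rho_v$ is changing, and $\dot c=-h_t\chi_{B(v)}$. Let $V$ have the constant component $-a_v/\lambda$ for $u_t$, and no others. Gaussian integration by parts gives $\mathrm E[\partial_V\Psi]=\mathrm E[S_i\Psi]$ with $S_i=-a_v^{\mathrm T}u_t/\lambda$, and $|S_i|\le1$ on $\mathcal G$.

The parent of $v$ has angle 0, so $\partial_Vg_v=-h_t$. The siblings of $v$ are unaffected, by Lemma 4.2(a). Every other affected node is a child $w'$ of $\ell_{i'}(t-1)$ for some $i'\ne i$, and $|\partial_Vg_{w'}|\le h_t\lambda/\sqrt m\le\eta$. The sets $B(w')$ are disjoint, and each is a union of members of $\mathcal B$. So (5.5) holds again, and the claim is proved.

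*Step* 4. *Summation over the trees.* We now drop the conditioning, and let $I=\{i\mid 2t-2<\tau_i<2t\}$. We show that on $\mathcal G$

$$
\sum_{i\in I}|f_i^{\mathrm T}Jz_i|\le L\eta D^2k^{3/2-s}. \tag{5.6}
$$

Note that all terms contain the same matrix $J$. Let $p'$ be the exponent conjugate to $p$. The vectors $f_i$ are nonnegative, have disjoint supports, and satisfy $\|f_i\|_{p'}=N^{-1/p}$.

If $p\ge2$, we use $\|z_i\|\le\eta(kD^2N)^{1/p}$. The sum is at most $kL\eta(kD^2)^{1/p}$, and (5.6) follows from $1/p=1/2-s$.

If $p<2$, the sum is at most

$$
\eta\sum_{B\in\mathcal B}\sum_{i\in I}|f_i^{\mathrm T}J\chi_B|
\le\eta\sum_{B\in\mathcal B}\Bigl\|\sum_{i\in I}f_i\Bigr\|_{p'}\|J\chi_B\|
\le\eta\,kD^2\cdot k^{1/p'}N^{-1/p}\cdot LN^{1/p},
$$

and (5.6) follows from $1/p'=1/2-s$.

*Step* 5. *Conclusion.* Put

$$
G(\tau)=\sum_{i=1}^k\mathrm E\bigl[\,1_{\mathcal G}\,|f_i^{\mathrm T}Jz_i|\;\big|\;\tau_i=\tau\bigr].
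$$

Each $\tau_i$ has density $1/\omega$. Hence the integral of $G$ over $(2t-2,2t)$ is $\omega$ times the expectation, restricted to $\mathcal G$, of the left side of (5.6). By (5.4), (5.5) and $r\ge0$, we have $F'\le F+G+o(1)$ at all non-integer points of $[0,2T]$. Integrating the derivative of $e^{-\tau}F(\tau)$ yields

$$
F(2T)\le e^{2T}\bigl(F(0)+T\omega L\eta D^2k^{3/2-s}+o(1)\bigr).
$$

Now use (5.2), (5.3) and $\eta=Dk^{-1/2}n^{o(1)}$. Together with (4.1), they give

$$
L\ge k^sD^{-3}n^{-o(1)}=n^{s(1-p\gamma)-3p\gamma/T-o(1)}.
$$

Since $3p\gamma/T<\varepsilon$, the theorem follows. $\square$

We can now combine the two bounds. Let $\Lambda_p(n,\alpha)$ be the supremum, over all compact $X\subseteq[0,1]^n$ and 0–1 vectors $x^0\in X$, of the infimum of the sensitivities of rules with ratio at most $\alpha$. Let $\Lambda_p(n)$ be the same quantity without a restriction on the ratio.

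**Theorem 5.2.** *Fix $1\le p<\infty$ with $p\ne2$, and $0<\gamma\le\theta$. Then*

$$
\Lambda_p(n,n^\gamma)=n^{s(1-p\gamma)+o(1)},\qquad\Lambda_p(n)=n^{\theta+o(1)}.
$$

*In particular, $\Lambda_1(n)=n^{1/3+o(1)}$, and $\Lambda_1(n,n^\gamma)=n^{(1-\gamma)/2+o(1)}$ for $0<\gamma\le1/3$.*

**Proof.** Note that $0<\theta<1/p$. Apply Theorem 3.1 with $k$ a sufficiently large constant multiple of $n^{1-p\gamma}$. For large $n$ the ratio is at most $n^\gamma$. The sensitivity is at most $n^{s(1-p\gamma)+o(1)}$, because $\gamma\le s(1-p\gamma)$. Theorem 5.1 gives the matching lower bound.

For the second formula take $\gamma=\theta$. By (2.2), a rule with sensitivity at most $n^\theta$ has ratio at most $n^\theta$, so Theorem 5.1 applies to it. $\square$

**Remarks.** (1) Since $\gamma$ may be arbitrarily small, rules with a bounded ratio have worst-case sensitivity at least $n^{s-o(1)}$. Under $l_1$ this is $n^{1/2-o(1)}$.

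(2) The same exponents are forced by the standard-form programs of [13, Theorem 3.1]. Take the constraints $Ax=0$, $x+y=\mathbf 1$, $x,y\ge0$, with the given solution $(0,\mathbf 1)$. A rule $(r',r'')$ for this program gives the rule $r'(c,0)-r''(c,0)$ for the linear program in (4.2). Its ratio and sensitivity are at most twice as large.

(3) Randomization does not help. Suppose that a random adjustment is always feasible and has expected norm at most $\alpha\delta(c)$. Suppose also that its outputs for any $c$ and $c'$ can be coupled at expected distance at most $L\|c-c'\|$. As $K$ is convex, its mean is a rule with the same bounds.

## 6. Inverse network optimization

Theorem 3.1 applies to the shortest path problem in an acyclic network and to the assignment problem. With $n$ arcs, it gives rules of sensitivity $O((n\ln n)^{1/3})$ under $l_1$. The matrix of Section 4 is not a network matrix, so lower bounds for these problems need separate arguments. In this section $p=1$.

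We first consider exact rules, which include the shortest path algorithm of [13, Section 6] with any choice of dual solution.

**Proposition 6.1.** *For every $q\ge1$ there is an acyclic network with $n=4q+1$ arcs and a given path $P$ for which every exact rule has sensitivity at least $q$.*

**Proof.** Let $P$ visit the nodes $0,1,\dots,2q$ along arcs $e_1,\dots,e_{2q}$ of cost 2. Add the arcs $(i-1,i+1)$, $1\le i<2q$, with cost 3. For $a\in[0,1]$, add an arc parallel to $e_1$ with cost $2-a$, and an arc parallel to $e_{2q}$ with cost $1+a$.

The added arcs form two arc-disjoint paths $P_1,P_2$ from 0 to $2q$. Each has cost $3q$, whereas $P$ has cost $4q$. So every feasible adjustment has norm at least $q$ on $P\cup P_1$, and also on $P\cup P_2$. Lowering $e_i$ by $a$ for odd $i$ and by $1-a$ for even $i$ is feasible and has norm $q$.

It follows that every optimal adjustment consists of decrements $d_i$ on $P$ with sum $q$. They satisfy $d_1\ge a$, $d_{2q}\ge1-a$ and $d_i+d_{i+1}\ge1$. Summing these inequalities along $P_1$ and along $P_2$ shows that all of them are equalities. Thus the optimal adjustment is unique. As $a$ goes from 0 to 1, the costs move by 2 and the adjustment moves by $2q$. $\square$

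For the assignment problem, even approximate rules cannot have bounded sensitivity.

**Theorem 6.1.** *For infinitely many $n$ there is a bipartite graph with $n$ edges and a given perfect matching for which every rule has sensitivity $\Omega(\sqrt{\ln n/\ln\ln n})$ under $l_1$.*

**Proof.** By Erdős and Sachs [3], for all $d,g\ge3$ there is a $d$-regular graph with girth at least $g$ and at most $4d^g$ nodes. Take such a graph $(U,E)$ with $d=g^2$ and $g$ large, and put $M=|E|$. Replace each edge $e$ by two opposite arcs $e^+,e^-$.

Index the rows and columns of an assignment problem by these arcs. Admit the cells $(a,a)$, and the cells $(a,a')$ for which $a'$ starts where $a$ ends. The given matching is the diagonal. There are $n=2M(g^2+1)=g^{O(g)}$ admitted cells, so it suffices to show that any rule $\hat r$ has sensitivity $L=\Omega(\sqrt g)$.

For $y\in R^E$ give $e^\pm$ the length $\pm y_e$. Let the cost of $(a,a)$ be minus the length of $a$, and let the other costs be zero. The sets of arcs moved by admissible permutations are exactly the 0–1 circulations. The cost of a permutation exceeds that of the diagonal by the length of its circulation.

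Let $R_e(y)$ be the sum of the absolute values of the adjustments made by $\hat r$ in rows $e^+$ and $e^-$. Let $W\subseteq R^E$ be the space of potential differences along the arcs $e^+$. The diagonal is optimal for $y\in W$. Hence $R$ is nonnegative, $2L$-Lipschitz and zero on $W$. Applying the optimality of the diagonal after adjustment to the circulation $-z$ gives

$$
\sum_{e:\,z_e\ne0}R_e(y)\ge z^{\mathrm T}y\qquad\text{for all }z\in\{0,\pm1\}^E\cap W^\perp. \tag{6.1}
$$

Following the averaging idea of [7], take the means of $R(y+w)$ over $w$ in larger and larger balls of $W$. They are $2L$-Lipschitz and have norm at most $2L\operatorname{dist}(y,W)$, so a subsequence converges locally uniformly. The limit is invariant under translation by $W$, since $R$ is bounded on each coset of $W$. Convolve it with a smooth even density supported in the unit ball. We obtain a smooth, nonnegative, $W$-invariant and $2L$-Lipschitz map, again called $R$, which satisfies (6.1) and $\|R(y)\|\le2L(\|y\|+1)$.

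For an edge $e$, consider the potential $\min\{1,\pi(v)/(g-1)\}$, where $\pi(v)$ is the distance from the tail of $e^+$ to $v$ in the graph without $e$. Its difference is 1 on $e$ and at most $1/(g-1)$ in absolute value on the other edges. By invariance, $|\partial_eR_e|\le\sum_f|\partial_fR_e|/(g-1)$. Every column of the Jacobian has norm at most $2L$, so

$$
\sum_e|\partial_eR_e|\le\frac{2LM}{g-1}. \tag{6.2}
$$

Declare each edge *active* independently with probability $\mu=g^{-1/2}$. Let $y_e$ be uniform in $[-1,1]$, independently for the active edges, and zero otherwise. With probability $1-o(1)$, at least $\mu M/4=g^{3/2}|U|/8$ edges have $|y_e|\ge1/2$. Their columns in the node–arc incidence matrix have at most $(2g^2+1)^{|U|}=e^{o(\mu M)}$ subset sums.

Apply Lemma 4.1 to these columns and the signs of the $y_e$. With probability at least $1/2$, we obtain a vector $z$ as in (6.1), supported on active edges, with $z^{\mathrm T}y\ge\mu M/32$. Therefore the function

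$$
H(t)=\sum_e\mathrm E\bigl[R_e(y)\;\big|\;e\text{ active},\ |y_e|=t\bigr]
$$

satisfies $\int_0^1H(t)\,dt\ge M/64$.

On the other hand, conditioning on $y_e=0$ gives $y$ the same distribution as conditioning on $e$ being inactive. Thus, for large $g$,

$$
H(0)\le\frac{\mathrm E\|R(y)\|}{1-\mu}\le\frac{2L(\mu M/2+1)}{1-\mu}\le2L\mu M.
$$

By (6.2), $\int_0^1|H'(t)|\,dt\le2LM/(\mu(g-1))$. Consequently

$$
\frac1{64}\le2L\mu+\frac{2L}{\mu(g-1)},
$$

and $L=\Omega(\sqrt g)$. $\square$

The exponent $1/3$ is thus sharp for linear programs in the unit cube with a given 0–1 solution. For the assignment problem, the true order between $\sqrt{\ln n/\ln\ln n}$ and $(n\ln n)^{1/3}$ is not determined here.

## References

[1] R.K. Ahuja, J.B. Orlin, Inverse optimization, Oper. Res. 49 (2001) 771–783.

[2] J. Beck, Roth's estimate of the discrepancy of integer sequences is nearly sharp, Combinatorica 1 (1981) 319–325.

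[3] P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963) 251–257.

[4] N. Fleming, M. Hopkins, Y. Yoshida, Sensitivity and locality lower bounds via low-soundness label cover, arXiv:2604.02582, 2026.

[5] N. Fleming, Y. Yoshida, Sensitivity lower bounds for approximation algorithms, arXiv:2411.02744, 2024.

[6] S. Kumabe, Y. Yoshida, Lipschitz continuous algorithms for graph problems, in: Proc. 64th IEEE Symp. on Foundations of Computer Science, 2023.

[7] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[8] Q.C. Liu, G. Velegkas, Y. Yoshida, F. Zhou, Pointwise Lipschitz continuous graph algorithms via proximal gradient trajectory analysis, arXiv:2405.08938, 2024.

[9] O.L. Mangasarian, T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, SIAM J. Control Optim. 25 (1987) 583–595.

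[10] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, Berlin, 1986, pp. 167–241.

[11] A. Sobczyk, Projections in Minkowski and Banach spaces, Duke Math. J. 8 (1941) 78–106.

[12] Y. Yoshida, Z. Zhang, Sensitivity lower bounds via locally testable codes, arXiv:2606.31657, 2026.

[13] J. Zhang, Z. Liu, A further study on inverse linear programming problems, J. Comput. Appl. Math. 106 (1999) 345–359.
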